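# Multi-Agent Patrolling of Bounded-Memory Areas: Asymptotically Optimal Policies for Large Bounded-Degree Planar Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the patrolling of $I$ heterogeneous areas over $T$ time slots by agents that move along the edges of a map, with at most one agent per area. Each area is a controlled Markov chain with time-varying transitions and costs in $[0,1]$. Earlier asymptotic results for this model fix the map and the horizon and replicate every area. We let the map itself grow. We assume that the maps have bounded degree and form a hyperfinite family, as bounded-degree planar maps do. We also assume bounded memory: the present state of an area has a bounded effect on its total future cost. We prove that the Lagrangian relaxation that prices agents only at district borders is within $\varepsilon IT$ of the optimum, for a district size independent of $I$, $T$ and the number of agents. For each fixed $\varepsilon$, a feasible policy with the same guarantee is computable in polynomial time. The main step is a rounding theorem for flows over time with arbitrary bounded local costs. Its proof uses convex integration and compactness, and gives no rate. If either bounded memory or hyperfiniteness is dropped, the approximation problem becomes NP-hard.

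## I. Introduction

Fleets of mobile sensors are used to watch cities, nature reserves and disaster zones. The value of a visit depends on the history of the location, and an agent can reach only nearby locations in one step. Constant-factor guarantees are known for concave rewards [2]. Fu, Wang and Chen [1] allowed general state-dependent costs by modelling each area as a restless bandit [3], with constraints that track the agents. They priced these constraints by Lagrange multipliers and derived index policies. Their asymptotic regime fixes the map and the horizon, and replaces each area by a growing number of identical, mutually reachable sub-areas.

In this paper, the region grows while the speed of the agents stays fixed. The number of coupling constraints per slot is then proportional to the number of areas, and each constraint involves only a few areas. Asymptotic optimality results for restless bandits and weakly coupled Markov decision processes (MDPs) [4]–[6] average many processes within each constraint, even when the processes are fully heterogeneous [6]. There is no such averaging here, and the bound of [1] can be off by a constant per area and slot (Example 1).

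Many static problems on planar graphs can be approximated by cutting a fraction $\zeta$ of the edges and solving the pieces separately [7]. For patrolling, the obstacle is that agents are conserved. An agent that one piece sends and its neighbour does not expect remains in the system, so the errors accumulate. The resulting bound, $O(\zeta IT^2)$, is useless for long horizons. Closing the borders also fails, because the costs may require much of the fleet to cross the map.

The closest mathematical results concern flows. Bowen, Kun and Sabok [9] round fractional perfect matchings in one-ended hyperfinite graphings while preserving edge marginals, which controls linear objectives. Gladbach, Kopfer, Maas and Portinale [10] homogenise convex transport costs on periodic graphs, and [11] treats nonlinear flow costs on stationary random graphs in Euclidean space. Our problem has nonconvex costs, hard unit capacities, integrality and feedback. It has no periodicity, stationarity or Euclidean structure.

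We make three contributions.

1. For hyperfinite families of bounded-degree maps and areas of bounded memory, a district version of the relaxation in [1] is asymptotically tight, uniformly in the horizon and the fleet size. For fixed $\varepsilon$, a polynomial-time policy comes within $\varepsilon IT$ of the best centralised feedback policy (Theorem 2). For time-homogeneous areas this extends to the long-run average cost (Corollary 1).
2. On the same maps, a random flow that is conserved outside a sparse set can be replaced by one nearly integral flow. The replacement has exactly the mean values on that set, nearly satisfies every capacity, and has nearly no greater local cost (Theorem 1). We adapt the use of plane waves and energy increments in convex integration [12], [13]. The new ingredient is a construction of such waves on general hyperfinite maps.
3. Approximation within a constant per area and slot is NP-hard on a ring if memory may grow. It is also NP-hard on general maps of degree five with bounded memory (Theorem 3).

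Section II describes the model and Section III the relaxation. Section IV gives the policy and its complexity. Section V states the main results, and Section VI concludes. The proofs are in the appendices.

## II. Model

Write $[n]=\{1,\dots,n\}$. For a vector, $|\cdot|$ is the maximum norm. The symbol $\triangle$ denotes symmetric difference.

### A. Multi-Agent Patrol Problem

The *map* is a connected graph $G$ on the areas $[I]$, with maximum degree at most $\Delta$. Area $i$ has a state $S_i(t)$ in a finite set. The initial states and the initial set $X_0\subseteq[I]$ of agent positions are given.

In slot $t\in[T]$, the controller sees the history up to and including the states $S_i(t)$. It then makes a *legal move*: each agent stays or crosses one edge, and no two agents end in the same area. Let $X_t$ be the resulting set, and let $e=\mathbf 1\{i\in X_t\}$. Area $i$ pays $c_{i,t}(S_i(t),e)\in[0,1]$ and draws its next state from $P_{i,t}(\cdot\mid S_i(t),e)$, independently of the other areas.

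Let $\Gamma^\phi$ be the expected total cost of a policy $\phi$, possibly randomised, and let $\Gamma^*=\min_\phi\Gamma^\phi$. This is the patrol model of [1] for one agent type. The types in [1] have separate states, costs and constraints, so our results apply to them one at a time.

**Example 1.** Take a ring of even length $I\ge4$, with agents at the even areas. Slot 1 is free. In every later slot, each area requests a visit with probability $1/2$, independently, and pays $1$ if its patrol indicator differs from its request.

The relaxation in [1] only equates the expected number of agents drawn from an area with the expected number present. It can therefore meet all requests at cost zero. Each area draws on itself, except that odd areas draw on their left neighbours in slot 2.

In the true problem, let $t\geq3$. With probability $1/16$, area $i$ requests in slot $t$ while none of $i-1,i,i+1$ requested in slot $t-1$. One of these four area-slot pairs must then pay. Each pair is counted at most four times, so $\Gamma^*\ge I(T-2)/64$.

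### B. Maps and Memory

A *$\zeta$-partition* of $G$ is a partition of the areas with at most $\zeta I$ edges between different parts. A family $\mathscr G$ of maps of degree at most $\Delta$ is *hyperfinite* if, for every $\zeta>0$, there is $R(\zeta)$ such that each map in $\mathscr G$ has a $\zeta$-partition with parts of size at most $R(\zeta)$. Examples are bounded-degree planar maps [7], bounded-degree maps excluding a fixed minor [8], and subgraphs of $\mathbb Z^d$ for fixed $d$.

Set $d_{i,T+1}=0$ and
$$
d_{i,t}(s,s')=\max_{e\in\{0,1\}}\Big\{|c_{i,t}(s,e)-c_{i,t}(s',e)|+\min\mathbb E\,d_{i,t+1}(S,S')\Big\}, \tag{1}
$$
where the minimum is over couplings $(S,S')$ of $P_{i,t}(\cdot\mid s,e)$ and $P_{i,t}(\cdot\mid s',e)$. This is an undiscounted bisimulation metric [14]. An instance has *memory at most $\tau$* if $d_{i,t}\le\tau$ for all $i$ and $t$.

Every instance has memory at most $T$. By induction in (1), each of the following conditions gives memory at most $\tau$ for all horizons:

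- The state is determined by the last $\tau$ patrol indicators.
- The laws $P_{i,t}(\cdot\mid s,e)$ and $P_{i,t}(\cdot\mid s',e)$ are always within $1-1/\tau$ in total variation.
- The state is the idle time $k$, and the cost is a nondecreasing function $c(k)$ with $\sum_k(c(\infty)-c(k))\le\tau$.

### C. Trajectories as Flows

Colour the edges of $G$ properly with $q=2\Delta$ colours. Let $\sigma_\ell i$ be the neighbour of $i$ along colour $\ell$, or $i$ itself if there is none. A *cell* is a pair $v=(i,t)\in[I]\times[T]$, and $\sigma_\ell v=(\sigma_\ell i,t)$. Two cells are adjacent if they differ by one edge or one slot.

A *field* $f=(\rho,a)$ assigns to each cell an occupancy $\rho(v)\in\mathbb R$ and arrivals $a(v)\in\mathbb R^q$. Here $a_\ell(v)$ is the amount arriving from $\sigma_\ell v$. The field is *conserved* at $v=(i,t)$ if
$$
\rho(i,t)-\rho(i,t-1)=\operatorname{net}a(v):=\sum_{\ell\in[q]}\big(a_\ell(v)-a_\ell(\sigma_\ell v)\big), \tag{2}
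$$
where $\rho(\cdot,0)$ is an initial condition. A *circulation* is a field conserved at all cells with $\rho(\cdot,0)=0$.

Define the simplex
$$
K=\Big\{(\rho,a):\ a\ge0,\ \sum_\ell a_\ell\le\rho\le1\Big\},
$$
and let $K_\delta$ be its closed $\delta$-neighbourhood in the maximum norm. A *pattern* is a field with values in $K\cap\{0,1\}^{q+1}$. The patterns conserved at all cells with $\rho(\cdot,0)=\mathbf 1_{X_0}$ describe exactly the legal trajectories. The norm $\|\cdot\|_1$ sums over cells and coordinates.

## III. Lagrangian Relaxation over Districts

### A. Decomposition of the Relaxed Problem

Let $\mathscr D$ be a partition of the areas into *districts*. In the relaxed problem, each district has its own controller. In each slot, this controller moves its agents inside the district, may send some out along border edges, and may admit new agents along border edges. Each of its areas still holds at most one agent.

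The only coupling is that, for each directed border edge and each slot,
$$
\mathbb E[\text{agents sent}]=\mathbb E[\text{agents admitted}]. \tag{3}
$$
Let $\Gamma^{\mathscr D}$ be the least expected total cost subject to (3). Given a price $\gamma$ for each constraint in (3), let $V_D(\gamma)$ be the optimal cost of district $D$ when it pays for admitted agents and is paid for sent agents.

**Proposition 1.** *We have $\Gamma^{\mathscr D}=\max_\gamma\sum_{D\in\mathscr D}V_D(\gamma)\le\Gamma^*$.*

See Appendix A for the proof.

Run optimal relaxed controllers independently. In each cell, record the occupancy and arrivals seen by that cell's district. This gives a random pattern $f$, conserved at all cells not incident to a border edge. By (3), its mean $y=\mathbb Ef$ is conserved at all cells.

### B. Timetables

We next separate feedback from transport. Fix integers $L\le H\le T$, and assume that $\mathscr D$ is a $(1/H)$-partition. Let $Z$ consist of the cells incident to a district border and the cells with $t\equiv0$ or $1\pmod H$. Then $|Z|\le6IT/H$.

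Choose a $(1/L)$-partition of $G$ into connected *zones* of bounded size. Split $[T]$ into intervals of length $L$, the last possibly shorter. A *block* is the product of a zone and an interval. Blocks have at most $b$ cells, where $b$ depends only on $\mathscr G$ and $L$. A block is *regular* if it is disjoint from $Z$.

The *timetable* of a pattern $x$ on a regular block $B$ lists:

- the occupancy of the zone just before the interval and at its end;
- all moves, in both directions, along edges leaving the zone during the interval.

A timetable is *feasible* if legal moves inside the zone can complete it. Fix a reference state for each area. Let $C_B(x)$ be the least expected cost in $B$, starting from the reference states, among feedback controllers that always honour the timetable of $x$. Set $C_B(x)=|B|$ if this timetable is infeasible or $B$ is not regular. Define
$$
\Phi(x)=\sum_BC_B(x),\qquad \Lambda=(q+2)b .
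$$
Each cell affects at most $q+2$ timetables. Hence, for patterns $x$ and $x'$,
$$
|\Phi(x)-\Phi(x')|\le\Lambda\|x-x'\|_1. \tag{4}
$$

**Proposition 2.** *If the memory is at most $\tau$, then*
$$
\mathbb E\,\Phi(f)\le\Gamma^{\mathscr D}+\Big(\frac{4\tau}{\sqrt L}+\frac{6b}{H}\Big)IT .
$$

The proof, in Appendix A, uses martingale penalties as in information relaxation [16]. A timetable contains few bits, so it reveals little about the future of its block.

## IV. Scheduling Policy and Computational Complexity

### A. Following a Virtual System

A *virtual system* is a simulated copy of the areas, started from the real states. It has its own controller, which patrols sets $Y_t$. Its area states may be overwritten at predetermined cells, which we call *resets*.

**Lemma 1.** *(a) In any graph, given a legal move $Y\to Y'$ and any set $X$, one can find in polynomial time a legal move $X\to X'$ with $|X'\triangle Y'|\le|X\triangle Y|$.*

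*(b) Suppose the memory is at most $\tau$. A virtual system with $n_0$ resets can be simulated online, with its correct law, so that*
$$
\mathbb E[\text{real cost}]\le\mathbb E[\text{virtual cost}]+(1+\tau)\sum_t\mathbb E|X_t\triangle Y_t|+\tau n_0 .
$$

Appendix B proves the lemma. Part (a) is related to the movement adaption of [1], and part (b) follows the virtual-advice idea of [17].

### B. The Timetable Policy

The policy takes a partition $\mathscr D$ and parameters $L,H,\delta$.

1. Solve the relaxed problem to obtain its controllers and $y$. If $\min(I,T)<H$, run these controllers as a virtual system, let the real agents follow them within their own districts using Lemma 1, and omit the remaining steps.
2. Choose a pattern $x$ and a circulation $h$ vanishing on $Z$ that minimise
$$
\Phi(x)+\Lambda\|y+h-x\|_1\quad\text{subject to } y+h\in K_\delta\text{ at every cell}. \tag{5}
$$
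3. Choose a set $X_0'$ and a legal trajectory $f'$ from $X'_0$ that minimise
$$
\Lambda\|f'-x\|_1+(1+\tau)T\,|X_0'\triangle X_0|. \tag{6}
$$
4. Run the following virtual system from $X'_0$. In each regular block, reset the areas to their reference states and use the optimal controller for the timetable of $f'$. Elsewhere use $f'$. The real agents follow this system using Lemma 1.

The virtual moves in Step 4 are legal, because all blocks honour the timetables of one legal trajectory.

### C. Computational Complexity

Partitions can be found greedily, as in [18]. Repeatedly remove a connected set $A$ of at most $R(\zeta^2)$ areas with at most $\zeta|A|$ edges to the remaining areas. Suppose no such set exists in the remainder $U$. Intersecting $U$ with the parts of a $\zeta^2$-partition gives $\zeta|U|\le2\zeta^2I$. Splitting $U$ into singletons therefore yields a $(1+\Delta)\zeta$-partition into connected parts of bounded size.

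Now fix the parameters and a bound on the district size. Step 1 is a linear program of polynomial size, and each $C_B$ is computed by dynamic programming.

Problem (5) separates over the *tiles* $D\times(jH,(j+1)H]$. Indeed, the timetable of a regular block lies in one tile, and a circulation vanishing on $Z$ restricts to a circulation on each tile. In each tile we enumerate boundedly many patterns and solve a linear program for each.

The objective (6) is affine on $[0,1]$-valued variables. Step 3 is thus a minimum-cost flow problem in the time-expanded network, and it has an integral optimum. The policy can therefore be computed and executed in time polynomial in the input length and $T$.

## V. Asymptotic Optimality

### A. Rounding Flows with Local Costs

Call a function $\Phi$ on patterns *$b$-local* if $\Phi(x)=\sum_v\kappa_v(x)$, where $\kappa_v(x)\in[0,1]$ depends only on the cells within distance $b$ of $v$. The timetable cost of Section III is $b$-local.

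**Theorem 1 (Rounding).** *For every hyperfinite family $\mathscr G$, integer $b$ and $\delta>0$, there is $\xi>0$ with the following property. Let $G\in\mathscr G$ and $I,T\ge1/\xi$. Let $Z$ be any set of at most $\xi IT$ cells, and let $\Phi$ be $b$-local. Let $f$ be any random pattern conserved outside $Z$, and put $y=\mathbb Ef$. Then there are a pattern $x$ and a circulation $h$ vanishing on $Z$ such that*
$$
y+h\in K_\delta\text{ at every cell},\qquad\|y+h-x\|_1\le\delta IT,\qquad\Phi(x)\le\mathbb E\Phi(f)+\delta IT .
$$

Appendix C gives the proof. It assembles $x$ from large pieces of different realisations of $f$. The interfaces between pieces travel through the map so as to conserve agents, much as the ends of a traffic jam do. The first conclusion must hold at every cell, because a few bottlenecks can govern the flow through the whole map.

### B. Asymptotic Optimality

**Theorem 2 (Asymptotic Optimality).** *For every hyperfinite family $\mathscr G$, $\tau<\infty$ and $\varepsilon>0$, there are $\zeta>0$ and parameters $L,H,\delta$ such that the following holds. For every instance with map in $\mathscr G$ and memory at most $\tau$, and every $\zeta$-partition $\mathscr D$, the timetable policy $\phi$ satisfies*
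$$
\Gamma^{\mathscr D}\le\Gamma^*\le\Gamma^\phi\le\Gamma^{\mathscr D}+\varepsilon IT .
$$
*In particular, for fixed $\mathscr G,\tau,\varepsilon$, a policy within $\varepsilon IT$ of optimal can be computed and executed in time polynomial in the input length and $T$.*

Thus $\Gamma^*-\Gamma^{\mathscr D}=o(IT)$ along any sequence of such instances whose partitions cut $o(I)$ edges. No relation among $I$, $T$ and the number of agents is required.

**Corollary 1.** *Fix a hyperfinite family $\mathscr G$, $\tau<\infty$ and $\varepsilon>0$. Suppose the map is in $\mathscr G$ and the areas are time-homogeneous, with memory at most $\tau$ for every horizon. Then a policy whose long-run average cost is within $\varepsilon I$ of optimal is computable in polynomial time.*

Both statements are proved in Appendix D.

### C. Necessity of the Assumptions

**Theorem 3.** *There is $\varepsilon_0>0$ such that distinguishing $\Gamma^*=0$ from $\Gamma^*\ge\varepsilon_0IT$ is NP-hard in each of the following cases, even for deterministic areas with boundedly many states:*

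*(a) the map is a ring and the memory is at most $I^\beta$, for any fixed $\beta>0$;*

*(b) the map has maximum degree five and $T=20$, so that the memory is at most $20$.*

The proof is in Appendix E. In case (a), conservation forces distant areas to see the same flux, and areas with long memory can read a truth assignment from it.

## VI. Conclusions

For bounded-memory areas on bounded-degree hyperfinite maps, we have shown that prices at district borders determine the optimal cost per area and slot to any fixed accuracy, over any horizon. A polynomial-time policy attains that accuracy.

The result has two limitations. The error is additive, so it is most informative when the fleet covers a constant fraction of the map. The proof also gives no bound on the required district size, on which the degree of the polynomial running time depends. An explicit rate remains open, as does the case of several agent types acting on a common area state.

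## Appendix A. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The relaxed problem is a linear program in the state-action probabilities of the district MDPs. Dualising (3) gives the equality, as for other weakly coupled MDPs [15].

Under any policy for the original problem, the next state of a district has the prescribed law given its current state and action. The marginal state-action probabilities therefore satisfy the district balance equations. They also satisfy (3), which gives the inequality. ∎

*Proof of Proposition 2.* Fix a regular block $B$ with zone $A$, and a feasible timetable $z$. Let $V^z_t(s,Y)$ be the optimal remaining cost in $B$ from states $s$ and occupancy $Y$ at the start of slot $t$. It is infinite when the rest of $z$ cannot be honoured from $Y$.

The permitted moves do not depend on $s$. Backward induction with the couplings in (1) therefore gives, whenever the values are finite,
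$$
|V_t^z(s,Y)-V_t^z(s',Y)|\le\sum_{i\in A}d_{i,t}(s_i,s_i'). \tag{7}
$$

Consider the relaxed process. Let $\mathcal H_t$ be its history through the move in slot $t$, and let $Y_t$ be the resulting occupancy of $A$. Define
$$
M^z=\sum_t\Big(\mathbb E\big[V^z_{t+1}(S_A(t+1),Y_t)\mid\mathcal H_t\big]-V^z_{t+1}(S_A(t+1),Y_t)\Big).
$$
The sum runs over the slots of $B$, and a term is set to zero when its values are infinite.

Given $\mathcal H_t$, the next states are independent. By (7) and the bounded-differences inequality [19], applied slot by slot,
$$
\mathbb E\exp(\theta M^z)\le\exp(\theta^2\tau^2|B|/8)\qquad\text{for all real }\theta.
$$
If timetables of $B$ have $n_B$ bits, the maximal inequality for sub-Gaussian variables gives $\mathbb E\max_zM^z\le\tau\sqrt{|B|n_B/2}$.

When $z$ is the realised timetable, Bellman's inequality applies in every slot. Summing these inequalities, and using (7) to pass to the reference states, gives
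$$
C_B(f)\le(\text{realised cost in }B)+\max_zM^z+\tau|A| .
$$
Over all blocks, $\sum|A|\le2IT/L$ and $\sum n_B\le8IT/L$. By Cauchy–Schwarz, the expected error terms total at most $4\tau IT/\sqrt L$. Irregular blocks contribute at most $b|Z|\le6bIT/H$. ∎

## Appendix B. Proof of Lemma 1

(a) By induction, it suffices to treat $|X\triangle Y|=1$. If $X$ lacks one agent of $Y$, omit that agent's move.

Otherwise $X=Y\cup\{i_0\}$. Let $\pi:Y\to Y'$ be the given move. While $i_j\in Y'$, put $i_{j+1}=\pi^{-1}(i_j)$. Since $i_0\notin Y$ and $\pi$ is a bijection, the sequence has no repetition. It therefore ends at some $i_m\notin Y'$. Let the agents at $i_0,\dots,i_m$ stay and the others follow $\pi$. This move is legal and gives $X'=Y'\cup\{i_m\}$.

(b) Let $\tilde S_i(t)$ be the virtual state. If the real and virtual patrol indicators of $i$ agree, draw $\tilde S_i(t+1)$ from the optimal coupling in (1), conditionally on the observed $S_i(t+1)$. Otherwise draw it independently. Given the past, the virtual transitions are independent and have the correct laws.

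Consider the real cost of area $i$ minus its virtual cost, plus the expected increase of $d_{i,t}(S_i(t),\tilde S_i(t))$ over the slot. This quantity is at most $0$ when the indicators agree, and at most $1+\tau$ otherwise. The distance starts at zero, and a reset raises it by at most $\tau$. Summing over $i$ and $t$ proves the claim. ∎

## Appendix C. Proof of Theorem 1

### A. The Limit Space

Suppose the theorem fails for some $\mathscr G,b,\delta$. For each $n$, take a counterexample with $\xi=1/n$ and cell set $\Omega_n$. Fix a nonprincipal ultrafilter, and take all limits in $n$ along it.

Let $(\Omega,\mu)$ be the ultraproduct of the $\Omega_n$ with its Loeb probability measure. We use three standard facts [20]:

- A uniformly bounded sequence of functions on the $\Omega_n$ has a measurable limit on $\Omega$, whose integral is the limit of the averages.
- Every bounded measurable function equals such a limit almost everywhere (a.e.). The sequence, called a *lift*, can be chosen with the same bound.
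- A sequence of bijections induces a measure-preserving bijection.

We call sequences *internal* objects and use the same letter for their limits. "Everywhere" means at every cell for every $n$. In particular, an internal circulation is exactly conserved for every $n$. In this appendix, norms are those of $L^1(\mu)$, $L^2(\mu)$ and $L^\infty(\mu)$, and $\Phi$ is divided by $IT$.

We often *diagonalise*. If a nonnegative error, defined for objects on $\Omega_n$, can be given an arbitrarily small limit, then it can be given limit zero. To do so, choose for each $n$ an object whose error is within $1/n$ of the infimum.

Let $\sigma_0(i,t)=(i,t-1\bmod T)$. This map commutes with $\sigma_1,\dots,\sigma_q$, and the wrap-around affects only a null set. Let $|\nabla u|(v)$ be the sum of $|u(v')-u(v)|$ over $v'=\sigma_0^{\pm1}v,\sigma_1v,\dots,\sigma_qv$. A function is *invariant* if $|\nabla u|=0$ a.e., and *steady* if $u\circ\sigma_0=u$ a.e. Sets are called invariant when their indicators are.

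For $Q$ with values in $\mathbb R^q$, define the conserved field
$$
\partial Q=(\operatorname{net}Q,\ Q-Q\circ\sigma_0).
$$
On $\Omega_n$ it is a circulation whenever $Q(\cdot,T)=0$. For scalar $\chi$,
$$
|\partial(\chi Q)-\chi\,\partial Q|\le\|Q\|_\infty|\nabla\chi|. \tag{8}
$$

*Cutoff.* Suppose $|Q|\le R$ for an integer $R\geq1$, and $|\partial Q|\le C$ off a set $A$. Put
$$
\chi=\min\{1,(\operatorname{dist}(\cdot,A)-1)_+/R\}.
$$
By (8), $|\partial(\chi Q)|\le C+q+2$. Both $\chi Q$ and $\partial(\chi Q)$ vanish on $A$. Moreover, $\partial(\chi Q)=\partial Q$ outside a set of measure at most $(q+3)^{R+2}\mu(A)$. This construction works on $\Omega$ and on each $\Omega_n$.

*Pieces.* For each $k$, take $2^{-k}$-partitions of the maps into connected parts of size at most $R_k=R(2^{-k})$. They divide $\Omega$ into finite *pieces*, each consisting of one part at one time. The set $E_k$ of cells incident to a cut edge has $\mu(E_k)\le2^{1-k}$.

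Root each part, independently of time. There are finitely many rooted coloured shapes. Hence a Borel rule, applied piece by piece to steady data, gives a steady measurable result. The choices below solve finite linear systems or linear programs, so they can be made by such rules.

### B. Waves along a Conserved Field

We write $\mathrm i=\sqrt{-1}$.

**Lemma 2.** *Let $(\rho,a)$ be a steady field bounded by $1$ with $\operatorname{net}a=0$. Let $W$ be an invariant set of positive measure. There is $c_0>0$ such that, for every $\varepsilon>0$ and all large $p$, there are steady $U:\Omega\to\mathbb C$ and $J:\Omega\to\mathbb C^q$ with*
$$
|U|\le\mathbf 1_W,\qquad\|U\|_2\ge c_0,\qquad|J|\le3,\qquad|p\operatorname{net}J|\le3,
$$
$$
\|\nabla U\|_1+\|J-Ua\|_1+\|p\operatorname{net}J-\mathrm i\rho U\|_1\le\varepsilon .
$$

*Proof.* All functions in this proof are steady. It suffices to obtain errors $O(\varepsilon)$ for small $\varepsilon$, with constants depending only on $q$.

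Put $r_\ell=a_\ell+2\in[1,3]$ and $r=\sum_\ell r_\ell$. Define
$$
\mathcal AU=\sum_\ell r_\ell\,(U\circ\sigma_\ell-U),\qquad J_\ell[U]=r_\ell\,U\circ\sigma_\ell-(U+U\circ\sigma_\ell).
$$
Since $\operatorname{net}a=0$, we have $\sum_\ell r_\ell\circ\sigma_\ell=r$. It follows that
$$
\operatorname{net}J[U]=\mathcal AU,\qquad\int\mathcal AU=0,\qquad|J[U]-Ua|\le2|\nabla U|. \tag{9}
$$

Call an integrable $\omega:\Omega\to\mathbb R^q$ *closed* if, a.e., its sum along every closed walk in the map is zero. Here a step from $v$ to $\sigma_\ell v$ contributes $\omega_\ell(v)$. In particular, $\omega_\ell\circ\sigma_\ell=-\omega_\ell$. For bounded $\theta$, the gradient $(\mathrm d\theta)_\ell=\theta\circ\sigma_\ell-\theta$ is closed.

Consider the linear space of functions $\mathbf 1_W\sum_\ell r_\ell\omega_\ell$ with $\omega$ closed. We distinguish two cases, according to whether this space is dense in the steady functions of $L^1(W)$.

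*Case 1: the space is dense.* Choose a closed $\omega$ with
$$
\Big\|\mathbf 1_W\Big(\sum_\ell r_\ell\omega_\ell-\rho\Big)\Big\|_1\le\varepsilon.
$$
Integrate $\omega$ from the root of each level-$k$ piece. This gives $\theta$ with $\mathrm d\theta=\omega$ off $E_k$. Put $U_0=\mathbf 1_We^{\mathrm i\theta/p}$.

By dominated convergence, $p(e^{\mathrm i\omega_\ell/p}-1)\to\mathrm i\omega_\ell$ in $L^1$. Taking first $p$ and then $k$ large, we obtain
$$
\|\nabla U_0\|_1\le\varepsilon,\qquad\|p\mathcal AU_0-\mathrm i\rho U_0\|_1\le2\varepsilon. \tag{10}
$$

To obtain pointwise bounds, let $U$ be the fixed point of
$$
U\mapsto\frac{U_0+p\sum_\ell r_\ell\,U\circ\sigma_\ell}{1+\mathrm i\rho+pr}.
$$
This map is a contraction in $L^\infty$ and preserves $\{|U|\le\mathbf 1_W\}$. Its fixed point satisfies
$$
p\mathcal AU-\mathrm i\rho U=U-U_0, \tag{11}
$$
so $|p\mathcal AU|\le3$.

The difference $F=U-U_0$ satisfies
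$$
(1+\mathrm i\rho+pr)F=(p\mathcal AU_0-\mathrm i\rho U_0)+p\sum_\ell r_\ell\,F\circ\sigma_\ell .
$$
Taking absolute values gives $|F|\le|p\mathcal AU_0-\mathrm i\rho U_0|+p\mathcal A|F|$. Integrating, and using (9) and (10), gives $\|F\|_1\le2\varepsilon$.

Set $J=J[U]$, so that $|J|\le3$. The error bounds follow from (9)–(11), and $\|U\|_2\ge\mu(W)-2\varepsilon$.

*Case 2: the space is not dense.* By the Hahn–Banach theorem, there is a nonzero real $\alpha$ with $|\alpha|\le\mathbf 1_W$ such that $\int\alpha\sum_\ell r_\ell\omega_\ell=0$ for all closed $\omega$. Take $\omega=\mathrm d\alpha$. Since $\int\mathcal A(\alpha^2)=0$,
$$
0=\int\alpha\,\mathcal A\alpha=-\tfrac12\int\sum_\ell r_\ell(\mathrm d\alpha)_\ell^2 .
$$
Thus $\alpha$ is invariant, and $\int\alpha\omega_\ell=0$ by antisymmetry. With $\beta=\alpha a$, we conclude that
$$
\int\sum_\ell\beta_\ell\omega_\ell=0\quad\text{for all closed }\omega. \tag{12}
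$$

We claim that $\beta$ is an $L^1$ limit of functions $z^k$ that vanish on the level-$k$ cut edges and satisfy $|z^k|\le1$ and $\operatorname{net}z^k=0$.

Choose $z^k$ to minimise the $\ell^1$ distance to $\beta$ in each piece. Define
$$
\psi(s,w)=\min_{|z|\le1}\big(|z-s|+zw\big).
$$
For $|s|\le1$, this function is continuous and concave in $w$, and
$$
\psi(s,w)\le sw,\qquad\psi(s,w)\le2-|w|. \tag{13}
$$
By linear programming duality in each piece, there is $\omega^k$, a gradient inside each piece and zero on cut edges, such that
$$
\|z^k-\beta\|_1\le\int\sum_\ell\psi(\beta_\ell,\omega_\ell^k)+q\mu(E_k).
$$

Suppose these integrals are at least some $\eta>0$ along a subsequence. By (13), the corresponding $\omega^k$ are bounded in $L^1$. Komlós' theorem [21] states that every $L^1$-bounded sequence has a subsequence whose Cesàro means converge a.e. to an integrable function. Let $\omega$ be such a limit.

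By the Borel–Cantelli lemma, for a.e. $v$, each fixed closed walk from $v$ avoids $E_k$ for all large $k$. Hence $\omega$ is closed. Concavity, Fatou's lemma applied to $2-\psi$, and (13) give
$$
\eta\le\int\sum_\ell\psi(\beta_\ell,\omega_\ell)\le\int\sum_\ell\beta_\ell\omega_\ell .
$$
This contradicts (12) and proves the claim.

Fix $k$ with $\|z^k-\beta\|_1\le\varepsilon$ and $\mu(E_k)\le\varepsilon$. Group the level-$k$ parts into connected clusters of bounded size, each with at least $R_k/\varepsilon$ parts. This is done by cutting a spanning tree of the graph of parts, which is connected, has bounded degree, and has size tending to infinity.

In each cluster, consider the functions $\chi$ with values in $[-1,1]$ that are constant on pieces and satisfy $\sum\chi\alpha\rho=0$. Choose a vertex of this polytope. It has $|\chi|=1$ on all pieces but at most one. Put $U=\chi\alpha$. Then $\|U\|_2^2\ge\|\alpha\|_2^2-\varepsilon$ and $\|\nabla U\|_1=O(\varepsilon)$.

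Since $\rho U$ sums to zero on each cluster, there is a bounded $Y$, supported on spanning trees of the clusters, with $\operatorname{net}Y=\rho U$. Set
$$
J=\chi z^k+\mathrm iY/p.
$$
Then $p\operatorname{net}J=\mathrm i\rho U$, and the remaining bounds hold for large $p$.

The case distinction and $\alpha$ do not depend on $\varepsilon$, so neither does $c_0$. ∎

**Lemma 3.** *There is $C=C(q)$ with the following property. Let $g$ be a field bounded by $1$ and conserved a.e. Let $W$ be an invariant set of positive measure, and let $Z'$ be an internal null set. Then there are an invariant real function $u$, with $|u|\le\mathbf 1_W$ and $\|u\|_2>0$, and an internal circulation $h$ vanishing on $Z'$, such that $|h|\le C$ everywhere and $h=ug$ a.e.*

*Proof.* We first find, for each $\varepsilon>0$, a measurable $u$ and a bounded measurable $Q$ with
$$
|u|\le\mathbf 1_W,\quad\|u\|_2\ge c_0/\sqrt2,\quad|\partial Q|\le q+8,\quad\|\nabla u\|_1+\|\partial Q-ug\|_1\le2\varepsilon. \tag{14}
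$$

By the mean ergodic theorem, $g_m=\frac1m\sum_{0\le j<m}g\circ\sigma_0^j$ converges in $L^2$ to a steady conserved field $\bar g=(\rho,a)$. Thus $\operatorname{net}a=0$. Fix $m$ with $\|g_m-\bar g\|_1\le\varepsilon$. If $a^g$ denotes the arrivals of $g$, summation by parts gives $g-g_m=\partial Q_m$, where
$$
Q_m=\sum_{0\le j<m}\Big(1-\frac{j+1}m\Big)a^g\circ\sigma_0^j,\qquad|Q_m|\le m .
$$

Apply Lemma 2 to $\bar g$ with accuracy $\varepsilon'<1$ and $p\ge1/\varepsilon'$. Let $\Xi$ be the internal function $e^{\mathrm it/p}$, and set
$$
u=\operatorname{Re}(\Xi U),\qquad Q'=\operatorname{Re}(-\mathrm ip\,\Xi J).
$$
Then
$$
\partial Q'=\Big(\operatorname{Re}(-\mathrm i\,\Xi\,p\operatorname{net}J),\ \operatorname{Re}\big(-\mathrm ip(1-e^{-\mathrm i/p})\,\Xi J\big)\Big).
$$
The factor $-\mathrm ip(1-e^{-\mathrm i/p})$ has modulus at most $1$ and equals $1+O(1/p)$. Hence $|\partial Q'|\le3$, and both $\|\partial Q'-u\bar g\|_1$ and $\|\nabla u\|_1$ are $O(\varepsilon')$.

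Composing with $\sigma_0$ multiplies $\Xi^2U^2$ by $e^{-2\mathrm i/p}\ne1$, so its integral is zero. Therefore $\|u\|_2^2=\|U\|_2^2/2$.

By (8), $|\partial(uQ_m)|\le3$ off the set $\{|\nabla u|>1/m\}$, which has measure $O(m\varepsilon')$. Cutting off $uQ_m$ near this set gives $Q''$ with $|\partial Q''|\le q+5$. Also, $\|\partial Q''-u(g-g_m)\|_1\to0$ as $\varepsilon'\to0$ with $m$ fixed. So $Q=Q'+Q''$ satisfies (14) for small $\varepsilon'$.

Now lift $Q$, $u$, $g$ and $\mathbf 1_W$. Cut off the lift of $Q$ near the union of $Z'$, the cells with $t=T$, and the cells where $|\partial Q|>q+9$. This union is an internal null set. We obtain an internal circulation that vanishes on $Z'$, is bounded everywhere by $C=2q+11$, and equals $\partial Q$ a.e. Diagonalising over $\varepsilon$ completes the proof. ∎

### C. Rounding a Finite Mixture

**Lemma 4.** *Let $x^1,\dots,x^m$ be internal patterns conserved a.e., with average $\bar x$. Let $Z'$ be an internal null set, and let $\delta'>0$. There are an internal pattern $x$, conserved a.e., and an internal circulation $h$ vanishing on $Z'$, such that*
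$$
\bar x+h\in K_{\delta'}\text{ everywhere},\qquad\bar x+h=x\text{ a.e.},\qquad\Phi(x)\le\frac1m\sum_k\Phi(x^k).
$$

*Proof.* Call a pair $(w,h)$ *admissible* if:

- $w$ is an invariant function with values in the probability vectors on $[m]$;
- $h$ is an internal circulation vanishing on $Z'$;
- $\bar x+h\in K_{\delta'}$ everywhere, and $\bar x+h=\sum_kw_kx^k$ a.e.

The uniform $w$ with $h=0$ is admissible. For $\eta>0$, maximise
$$
\mathcal E(w)=\int\sum_k\big(\eta\,w_k(v)^2-w_k(v)\,\kappa_v(x^k)\big)\,d\mu(v)
$$
over admissible pairs. The supremum is attained, by lifting and diagonalising.

Suppose a maximiser $w$ is not a.e. a unit vector. Then there are $k\ne l$ and $s_0>0$ such that the invariant set $W=\{w_k>s_0,\ w_l>s_0\}$ has positive measure. Apply Lemma 3 to $g=x^k-x^l$, the set $W$, and the internal null set
$$
Z'\cup\{\bar x+h\notin K_{\delta'/2}\}.
$$
Let $u$ and $h'$ be the result, and put $s=\min\{s_0,\delta'/(2C)\}$.

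With $\mathbf e_k$ the unit vectors, both pairs
$$
\big(w\pm su(\mathbf e_k-\mathbf e_l),\ h\pm sh'\big)
$$
are admissible. Their average value is $\mathcal E(w)+2\eta s^2\|u\|_2^2$, which contradicts maximality.

So $w=\mathbf e_{k(v)}$ for an invariant label $k(v)$. Lift the label and put $x(v)=x^{k(v)}(v)$. For a.e. $v$, the label is constant on every bounded neighbourhood of $v$. Hence $x$ is conserved a.e., and $\kappa_v(x)=\kappa_v(x^{k(v)})$ a.e.

Comparing $\mathcal E(w)$ with its value at the uniform vector gives $\Phi(x)\le\frac1m\sum_k\Phi(x^k)+\eta$. Finally, diagonalise over $\eta$. ∎

### D. Completion of the Proof

We first claim that, for any internal null set $Z'$, there are an internal pattern $x$, conserved a.e., and an internal circulation $h$ vanishing on $Z'$, with
$$
|h|\le2\text{ everywhere},\qquad y+h=x\text{ a.e.},\qquad\Phi(x)\le\mathbb E\Phi(f). \tag{15}
$$

Draw $m$ independent copies of $f$. By the variance bound, for each $n$ there is a realisation whose average field is within $O(m^{-1/2})$ of $y$ in $L^1$, and whose average cost is within $O(m^{-1/2})$ of $\mathbb E\Phi(f)$. These patterns are conserved a.e., because $Z$ is null. Apply Lemma 4 with $\delta'=1$, which forces $|h|\le2$. Diagonalising over $m$ proves the claim.

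The field in (15) may still be far from $K$ on a null set. To correct this, let $N=\lceil3/\delta\rceil$ and apply the claim $N$ times to obtain $(x^j,h^j)$, $j\in[N]$. Define the internal null sets
$$
Z_j=\{|y+h^j-x^j|>\delta/3\}.
$$
At step $j$, require $h^j$ to vanish on $Z\cup Z_1\cup\dots\cup Z_{j-1}$. Let $\bar x$ and $\bar h$ be the averages.

Apply Lemma 4 to $x^1,\dots,x^N$ with $\delta'=\delta/3$ and $Z'=Z\cup\bigcup_jZ_j$. Call the result $(x,h')$, and put $h=\bar h+h'$. Then $h$ vanishes on $Z$, $y+h=x$ a.e., and $\Phi(x)\le\mathbb E\Phi(f)$.

It remains to check that $y+h\in K_\delta$ everywhere. At a cell outside all the $Z_j$,
$$
y+h=(\bar x+h')+(y+\bar h-\bar x)\in K_{2\delta/3}.
$$
At any other cell, $h'=0$. Let $l$ be the first index such that the cell is in $Z_l$. Then $y+h^j$ lies in $K_{\delta/3}$ for $j<l$, lies in $K_2$ for $j=l$, and equals $y\in K$ for $j>l$. By convexity,
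$$
y+h\in K_{\delta/3+2/N}\subseteq K_\delta.
$$

All conclusions of Theorem 1 therefore hold for some $n$. This contradicts the choice of the counterexamples. ∎

## Appendix D. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Choose $L$ with $6\tau/\sqrt L\le\varepsilon/3$. This determines $b$ and $\Lambda$. Choose $\delta$ so that $\lambda=(q+1)(q+2)\delta\le1$ and
$$
(1+\Lambda)\delta+\lambda\big(\Lambda(q+1)+1+\tau\big)\le\varepsilon/3 .
$$
Take $\xi$ from Theorem 1, an integer $H\ge\max\{L,6/\xi,18b/\varepsilon\}$, and
$$
\zeta=\frac1H\min\Big\{1,\frac{\varepsilon}{4(1+\tau)}\Big\}.
$$

Suppose first that $\min(I,T)<H$. A relaxed move consists of deleting the agents sent, making a legal move inside each district, and adding the agents admitted. By Lemma 1(a), $|X_t\triangle Y_t|$ grows by at most four per border edge and slot. The loss is thus at most $4(1+\tau)\zeta IT^2$, which is at most $\varepsilon IT$ if $T<H$. If $I<H$, then $\zeta I<1$, so there are no border edges and no loss.

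Now suppose $I,T\ge H$. By Theorem 1, the minimum in (5) is at most $\mathbb E\Phi(f)+(1+\Lambda)\delta IT$. Let $(x,h)$ be the minimiser.

Let $y^\circ$ be the constant field with $a_\ell=1/(q+2)$ and $\rho=(q+1)/(q+2)$, including at time $0$. It is conserved, and $K$ contains the ball of radius $1/((q+1)(q+2))$ around its value. Hence
$$
(1-\lambda)(y+h)+\lambda y^\circ
$$
is conserved and $K$-valued. Its initial condition is within $\lambda I$ of $\mathbf 1_{X_0}$ in $\ell^1$. By integrality of network flows, the minimum in (6) is at most
$$
\Lambda\|y+h-x\|_1+\lambda\big(\Lambda(q+1)+1+\tau\big)IT .
$$

The virtual system of Step 4 has expected cost at most $\Phi(f')$ and at most $2IT/L$ resets. By Lemma 1 and (4),
$$
\begin{aligned}
\Gamma^\phi&\le\Phi(x)+\Lambda\|f'-x\|_1+(1+\tau)T|X'_0\triangle X_0|+2\tau IT/L\\
&\le\mathbb E\Phi(f)+(\varepsilon/3+2\tau/L)IT .
\end{aligned}
$$
Proposition 2 now gives $\Gamma^\phi\le\Gamma^{\mathscr D}+\varepsilon IT$. The remaining claims follow from Proposition 1 and Section IV-C. ∎

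*Proof of Corollary 1.* Any placement of the agents can be reached from any other within $I^2$ slots. To see this, join an unwanted agent position to a wanted vacancy by a path. Shift the agents on that path forward one at a time, starting with the one nearest the vacancy. This takes fewer than $I$ slots and changes the occupancy only at the two ends. Repeat at most $I$ times.

Let $g^*$ be the optimal average cost, and let $T\ge I^2$. Let $\Gamma_{\min}$ be the least optimal $T$-slot cost over all initial states and all placements of the fleet. Every policy pays at least $\Gamma_{\min}$ in expectation in each window of $T$ slots, so $\Gamma_{\min}\le Tg^*$. By moving to the best placement and using Lemma 1(b), the given initial condition has
$$
\Gamma^*\le Tg^*+I^3+\tau I .
$$

Now repeat the following cycle. Follow the policy of Theorem 2 for $T$ slots, on virtual states reset to the initial states, and then restore $X_0$ in $I^2$ slots. Each cycle has expected cost at most $Tg^*+\varepsilon IT+2I^3+2\tau I$.

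For $\varepsilon\le1$ and $T=\lceil2(I^2+\tau)/\varepsilon\rceil$, the average cost is at most $g^*+2\varepsilon I$. Replace $\varepsilon$ by $\varepsilon/2$. ∎

## Appendix E. Proof of Theorem 3

Consider formulas in which each clause has three distinct variables and each variable occurs in five clauses. By [22], there is $\eta>0$ such that it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment violates at least an $\eta$ fraction of the clauses. Let the formula have $m$ clauses.

In both constructions, the areas perform tests during the first half of the horizon, at no cost. An area that fails pays $1$ in every slot of the second half, and the other areas pay nothing. Transitions may depend on time, so each test needs only boundedly many states.

*(a)* The ring consists of $N$ consecutive copies of an arc with $m$ triples of areas, one triple per clause. Call the areas of a triple $0,1,2$. Initially each area $0$ holds an agent. The first half of the horizon consists of one window of $6m$ slots per variable. The tests are as follows:

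- Area $0$ must be occupied exactly when $t\equiv0\pmod3$.
- In each window, each of areas $1$ and $2$ must be occupied either exactly when $t\equiv1$ or exactly when $t\equiv2$.
- Area $1$ reads the window's variable as true in the first case and false in the second. Its readings must satisfy the triple's clause.

If the formula is satisfiable, rotate all agents forward in the windows of true variables and backward in the others. No area fails.

Conversely, consider a triple without failures. If areas $1$ and $2$ both chose $t\equiv1$, the agent in area $1$ would have nowhere to go in the next slot. If both chose $t\equiv2$, it would have nowhere to come from. So they choose different residues. Exactly one agent then crosses the edge $\{1,2\}$ every three slots, forward if the reading is true and backward otherwise. The net flux over the window is $\pm2m$.

By conservation, the fluxes across two edges of the same copy differ by at most the number of areas between them, which is below $3m$. All triples without failures in one copy therefore read the same assignment.

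In the unsatisfiable case, at least $\eta mN=\eta I/3$ areas fail, so $\Gamma^*\ge\eta IT/6$. The memory is at most $T\le12m^2$. This is at most $I^\beta$ for some $N$ polynomial in $m$.

*(b)* Colour the edges of the bipartite clause-variable graph properly with five colours. Subdivide each edge by an *occurrence area* that initially holds an agent. Join the clause areas by a path. The map is connected and has maximum degree five. An occurrence of colour $k$ is assigned slot $2k-1$. The tests are as follows:

- An occurrence area must be occupied just before its slot and empty at the end of it.
- A clause area must be empty in at least one of the slots of its three occurrences.
- A variable area must not be occupied both in the slot of a positive occurrence and in the slot of a negative occurrence.

Given a satisfying assignment, move each agent in its slot to the variable area if its literal is true, and to the clause area otherwise. Return it in the next slot. These moves are legal, and no area fails.

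Conversely, set a variable true if its area is occupied in the slot of some positive occurrence. Suppose a clause area, its three occurrence areas and its three variable areas all pass. The clause area is empty in one of the three slots, so the corresponding agent moved to its variable area. That literal is true.

Each area belongs to at most five such groups, and $I\le5m$. In the unsatisfiable case, at least $\eta I/25$ areas fail, so $\Gamma^*\ge\eta IT/50$. The theorem follows with $\varepsilon_0=\eta/50$. ∎
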